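# An Exact Condition for Stability in Strategic Matching under Locally Minimal Dishonesty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pure Nash equilibria when men and women submit strict preference lists to a one-to-one stable matching mechanism. Bailey and Tovey proved that every locally minimally dishonest equilibrium is stable with respect to the sincere preferences if the mechanism is fully randomized, or is both monotonic and independent of non-spouses (INS). We replace these hypotheses with a condition that is necessary and sufficient. It follows that monotonicity can be dropped and that INS is needed on only one side of the market. Some hypothesis is required: the median mechanism and a certain monotonic mechanism both have minimally dishonest equilibria with unstable outcomes. However, if spouses also retract lies together whenever this cannot separate them, then every stable matching mechanism guarantees sincere stability. Finally, with $n\ge5$ individuals on each side, every stable matching mechanism has a minimally dishonest equilibrium whose egalitarian cost is at least $n/16$ times the optimum.

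## 1 Introduction

A matching of men to women is *stable* when nobody would rather be single and no man and woman would both leave their partners for each other. Gale and Shapley [6] showed that every preference profile admits such a matching. A clearinghouse, however, sees only a submitted profile $\bar\Pi$, and no stable matching mechanism makes it a dominant strategy for everyone to reveal the sincere profile $\Pi$ [12]. The outcome therefore need not be *sincerely stable*, that is, stable with respect to $\Pi$.

Bailey and Tovey [3] address this problem by refining the pure Nash equilibria. An individual is *minimally dishonest* if every more honest list risks a worse partner, and *locally minimally dishonest* if this holds for the more honest lists obtained by swapping two entries. Their main theorem states that every locally minimally dishonest equilibrium of a monotonic INS mechanism is sincerely stable [3, Theorem 3.1]. They prove the same for fully randomized mechanisms [3, Theorem 4.1].

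This paper determines exactly which mechanisms have this guarantee. The key step holds for every stable matching mechanism. At a locally minimally dishonest equilibrium, an individual with several stable partners under $\bar\Pi$ receives neither the best nor the worst of them, and only such individuals can belong to a sincere blocking pair.

Our results are as follows.

1. A stable matching mechanism guarantees sincere stability at all locally minimally dishonest equilibria if and only if it satisfies the *swap condition* (Theorem 3.3). The condition follows from INS for the men alone, with no monotonicity. It holds for every mechanism exactly when one side has at most three members.
2. Monotonicity alone permits $\Omega(n^2)$ sincere blocking pairs, and the median mechanism can produce an unstable outcome (Theorems 4.1 and 5.1). Both failures occur under full minimal dishonesty.
3. If the local refinement is extended to married couples, no condition on the stable matching mechanism is needed (Theorem 6.2). This extension removes no equilibrium of the mechanisms covered by [3].
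4. Every stable matching mechanism loses a factor $\Theta(n)$ in egalitarian cost at its worst minimally dishonest equilibrium (Theorem 6.3). In answer to a question of Gusfield and Irving [8], Bailey and Tovey had ruled out exact optimality for their two classes.

The necessity in the first result concerns the local refinement. For full minimal dishonesty we prove only sufficiency. Like [3, Theorem 3.1], our stability theorems do not assert that an equilibrium exists.

### 1.1 Related Literature on Equilibria of Stable Matching Mechanisms

Without a refinement, every individually rational matching is an equilibrium outcome [1, 15]. Yazıcı [17] treats randomized mechanisms. Roth [13] obtained sincere stability for the Gale–Shapley algorithm when the proposers are honest.

For arbitrary stable mechanisms, sincere stability is known for rematching-proof and strong equilibria [10, 14, 15]. Those notions allow a blocking pair to deviate together. In our third result the two individuals are already married, and they gain only honesty.

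The closest work is [3], from which we take the model and the refinements. The idea of proving that individuals are honest down to their spouses also comes from that paper, whose arXiv numbering we follow. Bailey [2] has since studied a different game, in which individuals lower their own positions in other people's lists.

## 2 Preliminaries

Let $M$ and $W$ be finite sets of men and women. A *list* for an individual $z$ is a strict order whose *entries* are the members of the opposite sex and $z$ itself, which stands for being single. A matching $\mu$ gives $z$ the partner $\mu(z)$. It is *stable* for a profile if no $z$ lists $z$ above $\mu(z)$ and no pair *blocks* it by listing each other above their partners.

The *stable partners* of $z$ are the entries that $z$ receives in stable matchings. We write "he" for an individual of either sex.

We use five classical facts. Each also holds with the sexes exchanged.

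- **(F1)** The Gale–Shapley algorithm with men proposing gives every man his best stable partner [6].
- **(F2)** The same individuals are single in all stable matchings of a profile [7].
- **(F3)** If two individuals are married in a stable matching $\mu$ but not in a stable matching $\nu$, then one prefers $\mu$ and the other prefers $\nu$ [8, 9].
- **(F4)** When men propose, no man can obtain a partner he prefers by changing his list [4, 12].
- **(F5)** Deleting a woman does not improve any man's best stable partner [7].

The next observation is immediate from the definition of stability. A related statement appears in [2, Lemma 4.1].

**Observation 2.1.** *A stable matching $\nu$ remains stable if $z$ changes his list so that no new entry appears above $\nu(z)$.*

A *stable matching mechanism* $r$ assigns to each profile a lottery over its stable matchings. Let $p_{zy}$ be the probability that $z$ receives $y$. Suppose $z$ moves an entry $j$ up one position, past $k$. Following [3]:

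- $r$ is *monotonic* if such a move never decreases $p_{zj}$.
- $r$ is *INS* if, whenever $p_{zk}=0$ before the move, no $p_{zl}$ with $l\ne j$ increases.
- $r$ is *fully randomized* if $p_{zy}=1$ only when $y$ is the unique stable partner of $z$.

### 2.1 Equilibria of the Game

Individuals have complete information about the sincere profile $\Pi$. Each $z$ submits a list $\bar\Pi_z$, and the outcome is $r(\bar\Pi)$. Lotteries are compared by expected utility, for any utilities that strictly decrease down the sincere lists. An *equilibrium* is a pure Nash equilibrium. The words "above", "below" and "stable" refer to the submitted lists unless we say "sincerely".

An entry $y$ is *attainable* for $z$ if it is a stable partner of $z$ for some list of $z$, with the other lists fixed. Let $A_z$ be the set of attainable entries. It contains $z$ and does not depend on $r$.

If $y\in A_z\setminus\{z\}$ and $z$ declares only $y$ acceptable, then Observation 2.1 and (F2) show that he receives $y$ in every stable matching. This argument is standard; see [3, Lemma 2.5] and [11, Proposition 5].

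**Lemma 2.2.** *The profile $\bar\Pi$ is an equilibrium if and only if $r(\bar\Pi)$ is a single matching $\mu$ and each $\mu(z)$ is the sincerely best entry of $A_z$.*

*Proof.* Each $z$ can obtain any entry of $A_z$ with certainty and can obtain no other entry. ∎

**Lemma 2.3.** *If $z$ lists $y$ above all his stable partners, then $y\notin A_z$ and $z\in A_y$.*

*Proof.* Assume $z$ is a man, so that $y$ is a woman. If $y\in A_z$, he could obtain her when men propose, contrary to (F1) and (F4).

Suppose $z\notin A_y$, and let $y$ declare only $z$ acceptable. She is then single in a stable matching $\nu$. Since $\{z,y\}$ does not block $\nu$, the entry $\nu(z)$ is above $y$. But $\nu$ is also stable in the market without $y$, contrary to (F5). ∎

### 2.2 The Minimal Dishonesty Refinement

Two entries of a list $L$ of $z$ are *inverted* if $L$ and $\Pi_z$ order them differently. The Kendall tau distance $K(L,\Pi_z)$ counts the inverted pairs, and a list with smaller distance is *more honest*. A *swap* exchanges two entries, which need not be adjacent. It makes a list more honest exactly when those entries are inverted.

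By Lemma 2.2, no deviation from an equilibrium can yield a better partner. Definitions 2.8 and 2.9 of [3] therefore take the following form.

**Definition 2.4.** An equilibrium with outcome $\mu$ is *minimally dishonest* if no $z$ has a more honest list that gives him $\mu(z)$ with probability one. It is *locally minimally dishonest* if no $z$ can obtain such a list by one swap.

The first property implies the second. We apply the same terms to a single individual.

Whenever $r(\bar\Pi)$ is a single matching $\mu$, call a swap by $z$ *harmless* if he still receives $\mu(z)$ with probability one. Thus $z$ is locally minimally dishonest exactly when no swap of an inverted pair is harmless.

## 3 Arbitrary Stable Matching Mechanisms

Our condition restricts a mechanism only where it is certain to choose a compromise for everyone who has several stable partners.

**Definition 3.1 (Interior).** An individual is *flexible* at a profile if he has at least two stable partners. A stable matching $\mu$ is *interior* if someone is flexible and every flexible $z$ has stable partners both above and below $\mu(z)$.

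Suppose $r(\bar\Pi)$ is a single matching $\mu$. The *swap graph* $G_z$ has the entries of $z$'s list as vertices. It has an arc $a\to b$ when $a$ is above $b$ and swapping them is harmless. Paths are directed and may have length zero.

**Definition 3.2 (Swap Condition).** The mechanism $r$ satisfies the *swap condition* if at least one of the following holds at every profile where it selects an interior matching $\mu$ with probability one.

- **(S1)** For some $z$, the graph $G_z$ has a path from $A_z\setminus\{\mu(z)\}$ to $\mu(z)$.
- **(S2)** For every flexible man $m$ and flexible woman $w$, either $G_m$ has a path from $A_m$ to $w$, or $G_w$ has a path from $A_w$ to $m$.

Like monotonicity and INS, this condition compares outcomes at profiles one swap apart and does not mention sincere preferences.

**Theorem 3.3.** *For a stable matching mechanism $r$, the following are equivalent.*

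1. *For every sincere profile, every locally minimally dishonest equilibrium has a sincerely stable outcome.*
2. *The mechanism $r$ satisfies the swap condition.*

*In particular, the swap condition guarantees sincere stability at every minimally dishonest equilibrium.*

We begin by finding lies that can be retracted safely under any mechanism. Fix an equilibrium $\bar\Pi$ with outcome $\mu$. Say that $z$ *understates* if he lists above $\mu(z)$ an entry that is sincerely worse than $\mu(z)$. His *correction* swaps $\mu(z)$ with the highest such entry. This swaps an inverted pair, and it has three further properties.

- **(C1)** The matching $\mu$ remains stable, by Observation 2.1.
- **(C2)** Every entry still above $\mu(z)$ is sincerely better than $\mu(z)$, and so lies outside $A_z$.
- **(C3)** Every entry originally below $\mu(z)$ keeps the same set of entries above it.

**Lemma 3.4.** *Let $y=\mu(z)\ne z$. Suppose that $z$, or both $z$ and $y$, make their corrections. If $\nu$ is stable for the new profile and $\nu(z)$ is below $y$ in the corrected list, then $\nu(z)$ is below $y$ in $\bar\Pi_z$. Moreover, $\nu$ remains stable when $z$ returns to $\bar\Pi_z$.*

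*Proof.* Both $\mu$ and $\nu$ are stable for the new profile. By (F2), $x=\nu(z)$ is not $z$. Since $z$ ranks $\mu(z)$ above $x$, (F3) shows that $x$ lists $z$ above $\mu(x)$.

The list of $x$ has not changed, and $\{z,x\}$ does not block $\mu$ under $\bar\Pi$. Hence $x$ is below $y$ in $\bar\Pi_z$. The last assertion follows from (C3) and Observation 2.1. ∎

**Lemma 3.5.** *Suppose $z$ is locally minimally dishonest and has no stable partner below $\mu(z)$. Then*

1. *$z$ is not flexible;*
2. *$\bar\Pi_z$ agrees with $\Pi_z$ down to and including $\mu(z)$;*
3. *$z$ belongs to no sincere blocking pair.*

*Proof.* We first show that $z$ does not understate. Suppose he does, and let $\nu$ be stable after his correction. If $\mu(z)=z$, then $\nu(z)=z$ by (C1) and (F2). Otherwise $\nu(z)$ is not above $\mu(z)$, by (C2). Nor is it below $\mu(z)$, since Lemma 3.4 would then give $z$ a stable partner below $\mu(z)$ under $\bar\Pi$. Thus $\nu(z)=\mu(z)$ in all cases. The correction is harmless, a contradiction.

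Every entry above $\mu(z)$ is therefore sincerely better than $\mu(z)$, and so is unattainable. This proves (1).

Suppose (2) fails, and let $u$ be the entry of $\Pi_z$ at the first position where the lists differ. The entry directly above $u$ in $\bar\Pi_z$ is sincerely worse than $u$. Since $z$ does not understate, $u\ne\mu(z)$. Hence $u$ is sincerely better than $\mu(z)$ and is unattainable.

Move $u$ up one position, and let $\nu$ be stable for the resulting profile. Since $\nu(z)\ne u$, undoing the move puts no new entry above $\nu(z)$. Thus $\nu$ is stable for $\bar\Pi$, and $\nu(z)=\mu(z)$ by (1). We have found a harmless swap of an inverted pair. This contradiction proves (2).

Finally, suppose $z$ sincerely prefers $y$ to $\mu(z)$. By (1) and (2), he lists $y$ above all his stable partners. Lemma 2.3 gives $z\in A_y$. By Lemma 2.2, $y$ does not sincerely prefer $z$ to $\mu(y)$. ∎

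**Corollary 3.6.** *At a locally minimally dishonest equilibrium of any stable matching mechanism, the outcome is either interior or the only stable matching. Both members of any sincere blocking pair are flexible.*

*Proof.* Let $z$ be flexible. By Lemma 3.5(1), he has a stable partner below $\mu(z)$. By (F2) he is married, and his spouse $y$ is also flexible. Hence some stable matching gives $y$ a partner below $z$. By (F3), that matching gives $z$ a partner above $y$. This proves the first assertion. The second follows from Lemma 3.5(3). ∎

*Proof of Theorem 3.3.* Suppose $r$ satisfies the swap condition, and let $\bar\Pi$ be a locally minimally dishonest equilibrium with outcome $\mu$. Every arc of $G_z$ leads to a sincerely worse entry. Since $\mu(z)$ is the sincerely best entry of $A_z$, (S1) fails. Since $z\in A_z$, nobody would sincerely rather be single.

Suppose $\{m,w\}$ sincerely blocks $\mu$. By Corollary 3.6, both are flexible and $\mu$ is interior. Thus (S2) holds, and by symmetry we may assume that $G_m$ has a path from some $a\in A_m$ to $w$. Then $w$ is sincerely no better than $a$, which is no better than $\mu(m)$. This is a contradiction.

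Conversely, suppose $r$ selects an interior matching $\mu$ with probability one at a profile $\bar\Pi$ where (S1) and (S2) both fail. Let $U_z$ be the set of entries that cannot be reached from $A_z$ in $G_z$. Define $\Pi_z$ by listing first $U_z$, then $\mu(z)$, and then the remaining entries. Keep the order of $\bar\Pi_z$ within each group. Then $\mu(z)$ is the sincerely best attainable entry, so $\bar\Pi$ is an equilibrium.

We claim that $\Pi_z$ puts $a$ before $b$ for every arc $a\to b$. This is clear if $a\in U_z$. Otherwise $a$ is reachable from $A_z$, and so is $b$. In that case $b\ne\mu(z)$: arcs point down the list, so a path through $a$ to $\mu(z)$ would start above $\mu(z)$ and establish (S1). Hence $b$ is in the last group, and the claim follows.

The equilibrium is therefore locally minimally dishonest. Since (S2) fails, some pair has $w\in U_m$ and $m\in U_w$. This pair sincerely blocks $\mu$. ∎

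We next recover the sufficient conditions of [3] under weaker hypotheses. The *rank* of a partner is its position in the list.

**Corollary 3.7.** *Each of the following implies that every locally minimally dishonest equilibrium has a unique stable matching and a sincerely stable outcome.*

- **(a)** *The mechanism never selects an interior matching with probability one.*
- **(b)** *The mechanism satisfies INS for changes in the men's lists.*
- **(c)** *The mechanism selects only stable matchings that minimize a fixed function of everyone's submitted ranks of their partners, and this function is strictly increasing in each man's rank. Ties may be broken arbitrarily at each profile.*

*Proof.* We saw that (S1) fails at every locally minimally dishonest equilibrium. By Corollary 3.6, it suffices to prove (S1) whenever an interior $\mu$ is selected with probability one. In case (a) there is nothing to prove. Otherwise take a flexible man $m$, and let $a$ be the lowest attainable entry above $\mu(m)$.

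In case (b), let $a=x_0,x_1,\dots,x_t=\mu(m)$ be consecutive entries of his list. After he swaps $x_{i-1}$ and $x_i$, INS allows him to receive only $\mu(m)$ or $x_i$. The latter is either unattainable or equal to $\mu(m)$. Thus $x_0\to\dots\to x_t$ is a path in $G_m$.

In case (c), swap $a$ and $\mu(m)$. The matching $\mu$ remains stable and its value strictly decreases. Let $\nu$ be stable after the swap, with $\nu(m)\ne\mu(m)$. The entry $\nu(m)$ is attainable, so it does not lie strictly between the swapped entries. By Observation 2.1, $\nu$ was stable before the swap, and its value has not decreased. Hence $\nu$ is not selected, and $a\to\mu(m)$ is an arc. ∎

Part (b) contains [3, Theorem 3.1]. The swap in part (c) is an instance of Ehlers's positive association [5]. Part (a) covers the fully randomized mechanisms and every rule for choosing between the man-optimal and woman-optimal matchings.

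Under a fully randomized mechanism, nobody is flexible at any equilibrium. Lemma 3.5 then gives sincere stability even if only the men are locally minimally dishonest.

**Proposition 3.8.** *All stable matching mechanisms for $M$ and $W$ satisfy the swap condition if and only if $\min(|M|,|W|)\le3$.*

*Proof.* Suppose one side has at most three members. By (F2), each side has at most three individuals who marry in some stable matching. If there is an interior matching, each flexible individual has at least three stable partners. Every flexible woman is then attainable for every flexible man, so (S2) holds.

Now suppose both sides have at least four members. With indices modulo 4, let eight lists begin
$$m_i:\ w_i,\,w_{i+1},\,w_{i+2},\,m_i,\qquad w_i:\ m_{i-2},\,m_{i-1},\,m_i,\,w_i.$$
Everyone else lists being single first. Giving all men their first choices is stable, as is giving all women theirs. The matching $\mu(m_i)=w_{i+1}$ is also stable, and hence interior. Let $r$ select it.

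Suppose one of the eight, $z$, makes a swap. If his first entry stays in place, the first-choice matching of his own sex is stable. If that entry is exchanged with $z$, he becomes single. Otherwise his original third choice remains acceptable, and the first-choice matching of the opposite sex is stable.

In each case some stable matching denies him $\mu(z)$. The resulting profiles are distinct, so we may let $r$ select such a matching at each. The eight swap graphs then have no arcs. Everyone else receives his first entry, so (S1) fails. Since $m_0$ and $w_3$ declare each other unacceptable, (S2) fails too. ∎

## 4 Monotonic Mechanisms

Corollary 3.7 removes monotonicity from the theorem of Bailey and Tovey. One cannot remove INS instead, even under the stronger refinement.

**Theorem 4.1.** *For every $k\ge3$ there is a deterministic monotonic stable matching mechanism, with $4k+2$ individuals on each side, that has a minimally dishonest equilibrium with at least $2k^2$ sincere blocking pairs.*

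*Proof.* We construct the two profiles, define a monotonic mechanism that penalizes more honest lists, and then verify the equilibrium.

Take two groups, each with men $m_i$ and women $w_i$ for $i\in\mathbb Z_k$. For a group member $z$, define partners $(f,s,t)$ in the same group. They are $(w_i,w_{i+1},w_{i+2})$ if $z=m_i$, and $(m_{i-2},m_{i-1},m_i)$ if $z=w_i$. Note that $z$ is the $t$-partner of his $f$-partner. Let $X$ be the $k$ members of the opposite sex in the other group.

Add $2k+2$ *loners* of each sex, who sincerely rank being single first and report honestly. Let $d$ be one loner of the sex opposite to $z$, and let $D$ be the other $2k+1$. The lists begin as in Table 1. The order within $X$, within $D$, and after $z$ is the same in both lists.

**Table 1: Preferences for Theorem 4.1.**

| List | Entries |
|---|---|
| $\Pi_z$ | $d,\ X,\ s,\ f,\ t,\ D,\ z$ |
| $\bar\Pi_z$ | $f,\ d,\ s,\ X,\ t,\ D,\ z$ |

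Thus $K(\bar\Pi_z,\Pi_z)=2k+2$. Let $\mu$ give each group member his $s$-partner. It is stable for $\bar\Pi$, and all $2k^2$ man–woman pairs from different groups block it sincerely.

For each group member define the set of ordered pairs
$$C_z=\{(d,f)\}\cup\{(x,f),(x,s):x\in X\}.$$
If $z$ submits $L$, the cost of giving him $y$ is the number of $(a,b)\in C_z$ such that $a$ is above $b$ in $L$ and $y\in\{b,s\}$. Loners incur no cost. Let $r$ select a stable matching of least total cost, breaking ties by a fixed order that begins with $\mu$. All costs vanish at $\bar\Pi$, so $r(\bar\Pi)=\mu$.

*Monotonicity.* Suppose $z$ receives $j$ at some profile and moves $j$ up past $l$. The selected matching remains stable. Any stable matching of the new profile that denies him $j$ was stable before.

If $(j,l)\in C_z$, the cost of $j$ is unchanged and no cost falls. If $(l,j)\in C_z$, the cost of $j$ falls by one and no cost falls by more. Otherwise no cost changes. The previously selected matching therefore still beats every stable matching that denies him $j$, so he still receives $j$.

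*Equilibrium.* The loner $d$ is unattainable. Suppose $z$ declares only some $x\in X$ acceptable. Leave $z$ and his $f$-partner single, give the others of his sex in his group their first choices, and match the other group by $\mu$. This matching is stable, because $x$ lists $\mu(x)$ above $z$. Hence $x\notin A_z$, and Lemma 2.2 applies.

*Minimal dishonesty.* Let $K(L,\Pi_z)\le2k+1$. Reversing two entries with $q$ entries between them creates at least $q+1$ inversions. Hence $t$ is acceptable in $L$. Giving everyone of the opposite sex their first choice is therefore stable. This matching gives $z$ the partner $t$ and has cost zero.

If all $2k+1$ pairs of $C_z$ were inverted in $L$, then $f$ would be above $d$. One of $\{d,s\}$ and $\{s,f\}$ would also be inverted, giving $2k+2$ inversions. So some pair of $C_z$ is not inverted, and giving $z$ the partner $s$ has positive cost. He loses $s$ by submitting $L$. ∎

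## 5 The Median Mechanism

A standard mechanism also fails. Suppose a profile has $N$ stable matchings, and count stable partners with multiplicity. Teo and Sethuraman [16] proved that giving each man his $j$th best stable partner yields a stable matching, in which each woman has her $j$th worst. A *median mechanism* takes $j=\lfloor(N+1)/2\rfloor$ or $j=\lceil(N+1)/2\rceil$, choosing between them in any way.

**Theorem 5.1.** *With 24 individuals on each side, every median mechanism has a minimally dishonest equilibrium that separates two people who are each other's sincere first choice.*

We first construct the submitted profile. There are two groups $c\in\{0,1\}$, each with men $m_i^c$ and women $w_i^c$ in nine *columns* $i\in\mathbb Z_9$. Table 2 defines *links* between men and women and gives each a *level*.

**Table 2: Links of $m_i^c$ for Theorem 5.1.**

| Level | $-2$ (only if $i\ne0$) | $-1$ | $0$ | $1$ | $2$ (only if $i\ne-1$) |
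|---|---|---|---|---|---|
| Woman | $w^{1-c}_{i-1}$ | $w^c_{i-1}$ | $w^c_i$ | $w^c_{i+1}$ | $w^{1-c}_{i+1}$ |

Men list their linked partners by increasing level, and women by decreasing level. In addition, $m^*=m_0^0$ lists $w^*=w_0^1$ directly after his level-0 partner. She lists him directly before her level-0 partner.

Let $\mu$ be the level-0 matching. The *head* of $z$'s list consists of the entries down to $\mu(z)$, together with $w^*$ if $z=m^*$. The *tail* consists of the remaining linked partners followed by $z$.

Add six honest loners of each sex, and insert two loners directly before each tail entry. All other entries follow $z$. Loners affect distances between lists but do not affect stability.

Let $H^-$ contain the 256 matchings in which the two men of each column are both at level $-1$ or both at level $-2$. Define $H^+$ likewise with levels $1$ and $2$. In a matching of $H^-$, a man could block only with his level $-2$ partner, who ranks him last among her links. So these matchings are stable, and symmetrically so are those of $H^+$.

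For $a,b\in\{-1,0,1\}$, let $(a,b)$ match group 0 at level $a$ and group 1 at level $b$. No link blocks it, and $\{m^*,w^*\}$ blocks it exactly when $a=1$ and $b\le0$. This gives five more stable matchings:
$$(-1,0),\quad(-1,1),\quad(0,-1),\quad(0,0),\quad(0,1).\tag{1}$$

The individuals $m^*$ and $w^*$ are unattainable for each other. To see this, let one of them declare only the other acceptable, and dissolve the deviator's marriage in $(-1,1)$. The other starred individual has his or her first choice. The abandoned spouse is $w^0_{-1}$, who has no level $-2$ link, or $m^1_{-1}$, who has no level $2$ link. Everyone else linked to that spouse prefers their current partner. The matching is therefore stable and leaves the deviator single.

**Lemma 5.2.**

1. *The stable matchings of $\bar\Pi$ are exactly the 517 matchings just described.*
2. *If one group member $z$ submits any other list, at most 81 stable matchings give him $\mu(z)$.*

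*Proof.* For part 2, Observation 2.1 lets us assume that $z$ has simply moved $\mu(z)$ to the top. In both parts, $\mu$ is then stable. Let $\nu$ be stable, with $\nu(z)=\mu(z)$ in part 2. By (F2), all group members are married in $\nu$.

Let $S^-$ contain the men who prefer $\nu$ to $\mu$ and the women who prefer $\mu$ to $\nu$. Define $S^+$ with these preferences reversed. By (F3), each set is closed under both matchings. In particular, it has equally many men and women in each column.

The $\nu$-couples in $S^-$ have negative level. Those in $S^+$ have positive level, except possibly $\{m^*,w^*\}$, which lies within one column. For each of the two sets, the number $h$ of its couples joining two consecutive columns is therefore the same all around $\mathbb Z_9$.

If $h=2$, then $\nu\in H^-\cup H^+$, which is impossible in part 2. If $h=0$, the set is empty. Indeed, the couple $\{m^*,w^*\}$ would bring with it $\mu(w^*)$, who must marry into another column.

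Suppose $h=1$ and the set contains a level $-2$ couple. The woman prefers her level $-1$ partner. Unless he is $z$, stability forces him to be at level $-2$ as well, contrary to $h=1$. Symmetrically, a level $2$ couple can occur only if the man's level $1$ partner is $z$.

In part 1, a stable matching outside $H^-\cup H^+$ thus has no couple of level $\pm2$. It does not marry the unattainable pair $\{m^*,w^*\}$ either. Each nonempty $S^\pm$ is then a whole group, so $\nu$ has the form $(a,b)$.

In part 2, only two couples can join different groups: $\{m^*,w^*\}$ and one link determined by $z$. A nonempty $S^\pm$ is a single alternating cycle of $\mu$ and $\nu$ that passes once around the columns. It is determined by its group in column 1 and by which of the two exceptional couples it uses. Including the empty case, each set has at most $1+2\cdot4=9$ possibilities, so $\nu$ has at most 81. ∎

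*Proof of Theorem 5.1.* At $\bar\Pi$ the median position is 259. For a man of group 0, the numbers of stable matchings with a partner above, equal to, and below his $\mu$-partner are $258,3,256$. For group 1 they are $257,2,258$. Hence the mechanism selects $\mu$.

The sincere lists differ from the submitted lists only in their heads, as shown in Table 3. There $f$ and $g$ denote the linked partners above $\mu(z)$.

**Table 3: Heads of the Lists for Theorem 5.1.**

| $z$ | $\bar\Pi_z$ | $\Pi_z$ | Distance |
|---|---|---|---|
| $m^*$ | $g,\mu(z),w^*$ | $w^*,\mu(z),g$ | 3 |
| $w^*$ | $g,m^*,\mu(z)$ | $m^*,\mu(z),g$ | 2 |
| $m_0^1,\ w_0^0$ | $g,\mu(z)$ | $\mu(z),g$ | 1 |
| Other group members | $f,g,\mu(z)$ | $\mu(z),f,g$ | 2 |

The individuals $m^*$ and $w^*$ sincerely rank each other first. They are mutually unattainable, and everyone else receives a sincere first choice. By Lemma 2.2, $\bar\Pi$ is an equilibrium.

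Let $z$ submit a more honest list $L$. Its distance from $\Pi_z$ is at most two. Because of the inserted loners, the head remains above the tail and the tail keeps its order.

First suppose that $L$ puts $\mu(z)$ above $f$ or $g$, or that $z$ is starred and puts the other starred individual above $g$. We treat a man; for a woman, exchange $H^-$ and $H^+$. All 256 matchings of $H^+$ remain stable and give him a tail entry.

Any stable matching that gives him $f$ or $g$ was stable for $\bar\Pi$. Indeed, when he returns to $\bar\Pi_z$, the only possible new blocker is $f$. She is married by (F2) and ranks him last among her links. Such a matching therefore belongs to $H^-$ or to (1).

At least 128 matchings of $H^-$ are now blocked, since the entry he has raised prefers him to every partner of negative level. By Lemma 5.2, at most $128+5+81=214$ stable matchings give him a head entry. A strict majority give him a tail entry, and hence so does each median.

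In the remaining case, all the inversions involving $f$ or $g$ persist. Then $z=m^*$ and his head is ordered $g,w^*,\mu(z)$. Since $w^*$ is unattainable, no new stable matching appears. Exactly $(0,-1)$ and $(0,0)$ become unstable. Of the remaining 515 matchings, 258 give him $g$, and hence so does the median.

Every more honest list thus loses $\mu(z)$, so the equilibrium is minimally dishonest. ∎

## 6 Extensions

We give two more results that hold for all stable matching mechanisms. The first obtains stability by strengthening the refinement. The second shows that no such mechanism can guarantee a nearly egalitarian outcome.

### 6.1 Couples

In the unstable equilibria above, two spouses each understate the other, and neither can safely stop alone. They can always do so together.

**Definition 6.1.** A locally minimally dishonest equilibrium is *jointly minimally dishonest* if no two spouses can each swap one inverted pair so that they are married in every stable matching of the resulting profile.

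**Theorem 6.2.** *For any stable matching mechanism, a locally minimally dishonest equilibrium is jointly minimally dishonest if and only if the submitted profile has a unique stable matching. Consequently, every jointly minimally dishonest equilibrium has a sincerely stable outcome.*

*Proof.* Suppose there are several stable matchings. By Corollary 3.6, some spouses $z$ and $y$ each have a stable partner above the other. By Lemma 2.2, both understate. Let both make their corrections, so that $\mu$ remains stable.

Suppose a stable matching $\nu$ of the new profile separates them. By (F3) we may assume that $\nu(z)$ is below $y$ and $\nu(y)$ is above $z$. By Lemma 3.4, $\nu$ remains stable when $z$ returns to $\bar\Pi_z$. Thus $\nu(y)$ is attainable for $y$ at $\bar\Pi$, contrary to (C2). The equilibrium is therefore not jointly minimally dishonest.

Conversely, suppose $\mu$ is the only stable matching. By Lemma 3.5(2), every inverted pair lies below the spouse. Let spouses $z$ and $y$ each choose a swap of an inverted pair.

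The swap of $z$ is not harmless, so after that swap alone some stable matching $\nu$ separates them. The attainable entry $\nu(z)$ is below $y$, and $\mu$ is still stable. By (F3), $\nu(y)$ is above $z$. The swap of $y$ does not change the entries above $\nu(y)$, so $\nu$ is stable after both swaps. Hence the equilibrium is jointly minimally dishonest.

The last assertion follows from Corollary 3.6. ∎

By Corollary 3.7, the joint and local refinements coincide for monotonic INS mechanisms and for fully randomized mechanisms.

### 6.2 Egalitarian Matchings

The *egalitarian cost* of a matching is the sum of everyone's sincere rank of their partner. Bailey and Tovey show that no mechanism in their two classes both always has a minimally dishonest equilibrium and yields a cheapest sincerely stable matching at every such equilibrium [3, Theorems 3.5 and 4.1]. We remove the restriction on the mechanism and determine the order of the loss. The choice between two potential liars follows the pattern of Roth's impossibility proof [12].

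**Theorem 6.3.** *Let $|M|=|W|=n\ge5$. There is a sincere profile, with all partners acceptable, that has a stable matching of cost at most $4n$ and at which every stable matching mechanism has a minimally dishonest equilibrium of cost at least $n^2/4$.*

*Proof.* We give a profile in which one man and one woman can each force a costly matching with one adjacent swap. The mechanism cannot satisfy both when they are honest.

Let $k=\lceil n/2\rceil$, and consider the cycles $\sigma=(1\ 2\ \cdots\ k-1)$ and $\tau=(k\ 2\ \cdots\ k-1)$. Let $M'$ and $W'$ contain the individuals with indices greater than $k+2$. The lists begin as in Table 4 and continue arbitrarily, with being single last. The table is symmetric under exchanging the sexes together with $1\leftrightarrow k$ and $k+1\leftrightarrow k+2$.

**Table 4: Sincere Preferences for Theorem 6.3.**

| Men | Women |
|---|---|
| $m_1:\ w_2,w_1,w_{k+1}$ | $w_k:\ m_2,m_k,m_{k+2}$ |
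| $m_i:\ w_{\sigma(i)},w_i,W',w_{\tau^{-1}(i)}$ for $1<i<k$ | $w_i:\ m_{\tau(i)},m_i,M',m_{\sigma^{-1}(i)}$ for $1<i<k$ |
| $m_k:\ w_k,W',w_{k-1}$ | $w_1:\ m_1,M',m_{k-1}$ |
| $m_{k+1}:\ w_{k+1}$ | $w_{k+2}:\ m_{k+2}$ |
| $m_{k+2}:\ w_k,w_{k+2}$ | $w_{k+1}:\ m_1,m_{k+1}$ |
| $m_i:\ w_i$ for $i>k+2$ | $w_i:\ m_i$ for $i>k+2$ |

Marrying $m_i$ to $w_i$ for all $i$ is stable and costs at most $4n$. With men proposing, the Gale–Shapley algorithm returns $\nu_M(m_i)=w_{\sigma(i)}$. In this matching, each of $w_1,\dots,w_{k-1}$ has a partner of rank at least $n-k$. Its cost is therefore at least
$$(k-1)(n-k)+n\ge n^2/4.$$

Suppose a stable matching marries $m_i$ to $w_{i+1}$, where $i<k-1$. She prefers $m_{i+1}$, so he must have his first choice. By induction,
$$\text{if } m_1 \text{ marries } w_2,\text{ then } m_i \text{ marries } w_{\sigma(i)}\text{ for all } i<k.\tag{2}$$
This argument does not use the list of $m_1$.

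By (2), no stable matching gives both $m_1$ and $w_k$ their first choices. So $r(\Pi)$ denies one of them that choice with positive probability. By symmetry, assume it is $m_1$.

Let $m_1$ swap $w_1$ and $w_{k+1}$ while everyone else is honest. The man-optimal matching is still $\nu_M$, and we claim that it is the only stable matching.

By (F2) and (F3), every stable matching marries everyone and gives each woman a partner at least as good as in $\nu_M$. Only $w_{k+1}$ ranks $m_{k+1}$ that highly, so these two are married. She prefers $m_1$, who must therefore marry $w_2$. Now (2) applies. Next, $m_k$ and $w_k$ would block unless married, as would $m_i$ and $w_i$ for $i>k+2$. The last couple is forced, which proves the claim.

Everyone is honest down to his spouse, so Lemmas 2.2 and 2.3 show that the profile is an equilibrium. The only more honest list of $m_1$ is $\Pi_{m_1}$, which risks losing $w_2$. Hence the equilibrium is minimally dishonest. ∎

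Every matching costs between $2n$ and $2n(n+1)$, so the linear order of the ratio is best possible. The equilibrium just constructed has a unique stable matching, so the bound also holds under the joint refinement.

## References

1. J. Alcalde, Implementation of stable solutions to marriage problems, *J. Econom. Theory* 69 (1996).
2. J. P. Bailey, Strategic tanking in stable matching markets, arXiv:2610.42105 (2026).
3. J. P. Bailey and C. A. Tovey, Conditions for stability in strategic matching, arXiv:2108.04381 (2021).
4. L. E. Dubins and D. A. Freedman, Machiavelli and the Gale–Shapley algorithm, *Amer. Math. Monthly* 88 (1981).
5. L. Ehlers, Truncation strategies in matching markets, *Math. Oper. Res.* 33 (2008).
6. D. Gale and L. S. Shapley, College admissions and the stability of marriage, *Amer. Math. Monthly* 69 (1962).
7. D. Gale and M. Sotomayor, Some remarks on the stable matching problem, *Discrete Appl. Math.* 11 (1985).
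8. D. Gusfield and R. W. Irving, *The Stable Marriage Problem: Structure and Algorithms*, MIT Press, 1989.
9. D. E. Knuth, *Mariages stables*, Presses de l'Université de Montréal, 1976.
10. J. Ma, Stable matchings and rematching-proof equilibria in a two-sided matching market, *J. Econom. Theory* 66 (1995).
11. S. Pápai, Singleton-attainability and transparent access in matching, arXiv:2609.27293 (2026).
12. A. E. Roth, The economics of matching: stability and incentives, *Math. Oper. Res.* 7 (1982).
13. A. E. Roth, Misrepresentation and stability in the marriage problem, *J. Econom. Theory* 34 (1984).
14. S. Shin and S.-C. Suh, A mechanism implementing the stable rule in marriage problems, *Econom. Lett.* 51 (1996).
15. T. Sönmez, Games of manipulation in marriage problems, *Games Econom. Behav.* 20 (1997).
16. C.-P. Teo and J. Sethuraman, The geometry of fractional stable matchings and its applications, *Math. Oper. Res.* 23 (1998).
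17. A. Yazıcı, Probabilistic stable rules and Nash equilibrium in two-sided matching problems, *Internat. J. Game Theory* 46 (2017).
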